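\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bP}{\bm{P}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{An Exact Frequency-Domain Test for Uniform Stability of Nonlinear Time-Invariant Systems with Mixed Gain and Negative Imaginary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

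\begin{document}
\maketitle

\begin{abstract}
Linear negative imaginary theory combines quadratic constraints one frequency at a time. We determine how much of this freedom survives for nonlinear time-invariant systems. Each subsystem of a network obeys one frequency-dependent quadratic constraint, either on its signals or on their increments. The constraints are continuous in frequency, concave in the output, and strictly satisfied by a stable linear nominal network. Under the usual well-posedness condition, the network is uniformly finite-gain stable if and only if a frequency-domain inequality holds after each constraint is multiplied by a scalar weight. The weight is a constant for an ordinary constraint and an even Zames--Falb multiplier for an incremental one. These weights also give the exact worst-case gain. If none exist, finite-dimensional subsystems sustain a periodic oscillation after an arbitrarily small linear perturbation of the interconnection. As an application, two mixed incremental negative imaginary constraints whose kernels differ by a factor $\omega^p$ can be combined over arbitrarily wide bands if and only if $|p|\le 2$.
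\end{abstract}

\section{Introduction}

Negative imaginary (NI) systems model flexible structures whose force actuators and position sensors are colocated \citep{LP08}. For linear time-invariant (LTI) systems, feedback stability can be checked one frequency at a time. One may use the NI property on a middle band and gain conditions near zero and infinity \citep{PL11,KPR18}. This works because a quadratic constraint on an LTI system remains valid when it is multiplied by any nonnegative function of frequency.

A nonlinear system moves energy between frequencies, so different weightings of one constraint describe different classes of systems. This is one reason why the NI property has several nonlinear extensions. Counterclockwise dynamics \citep{Ang06} and their state-space version \citep{GP22} pair input and output through the kernel $j\omega$. The phase of \citet{Chen20} uses the Hilbert transform, whose kernel has constant modulus. \citet{ZCK21} ask which extension is the natural one and aim to carry the band-by-band argument over to nonlinear systems. They impose inequalities on low, middle and high bands, and add them into one integral quadratic constraint (IQC). Other frequency-dependent descriptions of nonlinear systems appear in \citet{Gri09}, \citet{Cha22} and \citet{KTD26}. A basic question remains. By which functions of frequency may the constraints of nonlinear systems be reweighted, and is the resulting stability test necessary?

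The answer is known at two extremes. Constant weights are exact for arbitrarily time-varying uncertainty \citep{MT93,Sha94}; see \citet{KK21} for converse IQC theorems. Arbitrary weights are exact for arbitrarily slowly varying linear uncertainty \citep{PT95}. For memoryless slope-restricted nonlinearities there are also the multipliers of \citet{OSh67} and \citet{ZF68}. In discrete time these are exact if the loop may be replicated to any dimension \citep{KS24}, but they are not exact for a fixed loop \citep{Kha26}.

In this paper we answer the question for time-invariant nonlinear systems with memory, each subject to one ordinary or incremental constraint. An incremental constraint may be multiplied by any weight
\[
\psi(\omega)=c-\int_0^\infty h(\tau)\cos(\omega\tau)\,d\tau,\qquad h\ge0,\quad \int_0^\infty h(\tau)\,d\tau<c .
\]
Our main result is that nothing more can be gained. For continuous multipliers that are concave in the output and strictly satisfied by a stable LTI nominal network, the weighted test is necessary and sufficient for uniform stability, and it gives the exact worst-case gain. No replication is needed, and the subsystems may be scalar. To our knowledge, no exact test was known for incrementally constrained systems of this kind. In terms of gain, the weights can follow a Bode slope of 20\,dB per decade, but no steeper slope over arbitrarily wide bands. The test can therefore differ by an unbounded factor from both the constant-weight test and the LTI test.

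Several ingredients come from earlier work. Sufficiency combines the time-shift argument of \citet{OSh67} and \citet{ZF68} (see also \citealp{SK00}) with the homotopy of \citet{MR97}. The link between these weights and contractions goes back to \citet{BD59}. Duality for multiplier searches is used by \citet{JL96}. Lifting a periodic signal to a rotating vector is related to the screw lines of \citet{vNS41} and to the construction of \citet{KS24}. The new part is necessity. We turn infeasibility of the test into finitely many harmonics, and then realize these harmonics by causal finite-dimensional systems that satisfy the constraints for all inputs.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:weights} defines the constraints and the weights. Section~\ref{sec:main} contains the main theorem, its proof and its corollaries. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:conc} concludes.

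\section{Notation and Preliminaries}\label{sec:notation}

\subsection{Basic Notation}

We write $|x|$ for the Euclidean norm, $A^*$ for the conjugate transpose, $\|A\|$ for the largest singular value, and $t_+=\max\{t,0\}$. The space of square-integrable real vector signals on $[0,\infty)$ is $\cL_2$, with norm $\|\cdot\|_2$, and $\cL_{2e}$ is its extended space. The Fourier transform $\hat u$ is unitary, so $\int_0^\infty|\hat u|^2d\omega=\frac12\|u\|_2^2$. The operator $\bG_T$ truncates a signal at time $T$, and $\bm S_\tau$ delays it by $\tau\ge0$, padding with zeros.

The set of proper stable real rational transfer matrices is $\RH$. We use the same symbol for such a matrix and its operator. A function is \emph{continuous on $[0,\infty]$} if it is continuous on $[0,\infty)$ and has a finite limit at infinity.

\subsection{Nonlinear Systems}

Let $\mathcal N_n$ be the set of causal operators $\bP:\cL_{2e}^n\to\cL_{2e}^n$ that are time-invariant and have finite gain. That is, $\bP\bm S_\tau=\bm S_\tau\bP$ for all $\tau\ge0$, and $\|\bG_T\bP u\|_2\le\alpha\|\bG_Tu\|_2$ for some $\alpha$ and all $u$ and $T$. The least such $\alpha$ is $\|\bP\|$.

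A \emph{network} consists of subsystems $\bP_i\in\mathcal N_{n_i}$, $i=1,\dots,m$, and an interconnection $G\in\RH$:
\begin{equation}\label{eq:net}
u=Gy+d,\qquad y=\bP u,\qquad \bP=\diag(\bP_1,\dots,\bP_m).
\end{equation}
The positive feedback loop $\bP_1\,\#\,\bP_2$ is the case $m=2$ with $G=J:=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.

\begin{definition}[Well-posedness and Stability]
The network is \emph{well-posed} if $I-G\bP$ has a causal inverse on $\cL_{2e}$. It is \emph{stable with gain at most $\gamma$} if, in addition, $\|\bG_T(u,y)\|_2\le\gamma\|\bG_Td\|_2$ for all $d\in\cL_{2e}$ and $T\ge0$.
\end{definition}

\section{Frequency Weights for Nonlinear Systems}\label{sec:weights}

A \emph{multiplier} is a Hermitian matrix function $\Pi=\left[\begin{smallmatrix}\Pi_{11}&\Pi_{12}\\\Pi_{21}&\Pi_{22}\end{smallmatrix}\right]$ that is continuous on $[0,\infty]$. For $u,y\in\cL_2^n$, put
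\[
q_\Pi(u,y)=\int_0^\infty\begin{bmatrix}\hat u\\\hat y\end{bmatrix}^*\Pi(\omega)\begin{bmatrix}\hat u\\\hat y\end{bmatrix}d\omega .
\]

\begin{definition}[Ordinary and Incremental Constraints]
The class $\cS_0(\Pi)$ consists of all $\bP\in\mathcal N_n$ with $q_\Pi(u,\bP u)\ge0$ for all $u\in\cL_2$. The class $\cS_1(\Pi)$ consists of all $\bP\in\mathcal N_n$ with $q_\Pi(u-u',\bP u-\bP u')\ge0$ for all $u,u'\in\cL_2$.
\end{definition}

A single multiplier can express a gain bound on one band and passivity or negative imaginariness on another.

\begin{definition}[Weights]
Let $\cW_0$ be the set of positive constants. Let $\cW_1$ be the set of functions $\psi(\omega)=c-\int_0^\infty h(\tau)\cos(\omega\tau)\,d\tau$ with $h\ge0$ and $\int_0^\infty h<c$.
\end{definition}

The members of $\cW_1$ are the even Zames--Falb multipliers with nonnegative kernel. They are positive and continuous on $[0,\infty]$. With $c_0=c-\int_0^\infty h>0$, they can be written as
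\begin{equation}\label{eq:levy}
\psi(\omega)=c_0+\frac12\int_0^\infty h(\tau)\,|1-e^{-j\omega\tau}|^2d\tau .
\end{equation}

\begin{lemma}\label{lem:shift}
Let $\iota\in\{0,1\}$, $\bP\in\cS_\iota(\Pi)$ and $\psi\in\cW_\iota$. Then $\bP\in\cS_0(\psi\Pi)$.
\end{lemma}
\begin{proof}
Only $\iota=1$ needs proof. Taking $u'=0$ gives the ordinary constraint with weight $1$. Taking $u'=\bm S_\tau u$ and using time invariance gives it with weight $|1-e^{-j\omega\tau}|^2$. Now use \eqref{eq:levy} and Fubini's theorem.
\end{proof}

\begin{example}\label{ex:damper}
Consider the structure $\ddot x+\varphi(\dot x)+kx=u$, started at rest, with $k>0$, $\varphi(0)=0$ and $0<c_1\le\varphi'\le c_2$. The storage function $\frac12\dot x^2+\frac k2x^2+\mu x\dot x$, with $\mu>0$ small, shows that $u\mapsto(x,\dot x)$ has finite gain. For two inputs in $\cL_2$, the increments satisfy $\int_0^\infty\delta u\,\delta\dot x\,dt=\int_0^\infty\delta\varphi\,\delta\dot x\,dt\ge0$. So $u\mapsto\dot x+x$ lies in $\cS_1(\Pi)$ with $\Pi_{11}=\Pi_{22}=0$ and $\Pi_{12}=j\omega/(1+j\omega)$. Lemma~\ref{lem:shift} gives
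\[
\Re\int_0^\infty\psi(\omega)\,\langle\hat u,j\omega\hat x\rangle\,d\omega\ge0,\qquad\psi\in\cW_1 .
\]
This is the NI inequality of \citet{ZCK21}, with $\psi$ in place of the indicator function of a band.
\end{example}

\subsection{How Fast the Weights Can Vary}

\begin{proposition}\label{prop:w}
The following statements hold.
\begin{enumerate}
\item[(a)] If $0<a_1<b_1<\dots<a_r<b_r$, then $\prod_k\frac{\omega^2+a_k^2}{\omega^2+b_k^2}\in\cW_1$. If $\psi\in\cW_1$ and $0\le\alpha\le1$, then $\psi^\alpha\in\cW_1$.
\item[(b)] Let $f$ be positive, continuous on $[0,\infty]$ and nondecreasing, with $f(\omega)/\omega$ nonincreasing. For every $c>2$ there is $\psi\in\cW_1$ with $f<\sqrt\psi<cf$ on $[0,\infty]$.
\item[(c)] If $D=\sqrt{\psi_1/\psi_2}$ with $\psi_1,\psi_2\in\cW_1$, then for all $\omega>0$ and all integers $k\ge1$,
\[
\min\{D(k\omega),D((k+1)\omega)\}\le(2k+1)D(\omega).
\]
\end{enumerate}
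\end{proposition}
\begin{proof}
(a) By interlacing, the product equals $1-\sum_kc_k/(\omega^2+b_k^2)$ with $c_k>0$. Take $h(\tau)=\sum_k(c_k/b_k)e^{-b_k\tau}$. Its integral is less than $1$ because the product is positive at $\omega=0$.

For the powers, let $\alpha>0$ and normalize $\psi=1-g$. Then $\psi^\alpha=1-\sum_{k\ge1}p_kg^k$ with $p_k\ge0$ and $\sum p_k=1$. Each $g^k$ is the cosine transform of a nonnegative function with integral $g(0)^k\le g(0)<1$.

(b) The function $x\mapsto\log f(e^x)$ is bounded and has slope in $[0,1]$. It is a uniform limit of bounded piecewise linear functions $\ell$ with finitely many corners and slopes $0$ and $1$. Write
\[
\ell(x)=\ell(-\infty)+\sum_k\big[(x-\log a_k)_+-(x-\log b_k)_+\big],
\]
with $a_k,b_k$ as in (a). Let $X$ be a random variable with density $\frac12\operatorname{sech}^2$. Then $\mathbb E(x+X)_+=\frac12\log(1+e^{2x})$. Hence $\mathbb E\,\ell(x+X)=\log\sqrt{\psi(e^x)}$, where $\psi$ is a positive multiple of the product in (a). Since $-(-X)_+\le\ell(x+X)-\ell(x)\le X_+$, this function differs from $\ell$ by at most $\mathbb EX_+=\frac12\log2$. Rescaling $\psi$ proves the claim.

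(c) By \eqref{eq:levy} and the triangle inequality, the even extension of $\sqrt\psi$ is subadditive for every $\psi\in\cW_1$. Let $D_{\min}$ be the minimum in the statement. Then
\[
\sqrt{\psi_2(\omega)}\le\sqrt{\psi_2(k\omega)}+\sqrt{\psi_2((k+1)\omega)}
\le\frac{\sqrt{\psi_1(k\omega)}+\sqrt{\psi_1((k+1)\omega)}}{D_{\min}}
\le\frac{(2k+1)\sqrt{\psi_1(\omega)}}{D_{\min}}.\qedhere
\]
\end{proof}

\subsection{Comparison with the LTI Case}

A system $P\in\RH$ lies in $\cS_0(\Pi)$, or equivalently in $\cS_1(\Pi)$, if and only if $\left[\begin{smallmatrix}I\\P(j\omega)\end{smallmatrix}\right]^*\Pi(\omega)\left[\begin{smallmatrix}I\\P(j\omega)\end{smallmatrix}\right]\ge0$ for every $\omega$. Every positive continuous weight is therefore allowed in the LTI case. Proposition~\ref{prop:w}(c) shows that ratios of members of $\cW_1$ form a much smaller set. The next section shows that nonlinear systems force this restriction.

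\section{Main Result}\label{sec:main}

Fix $G\in\RH$ and, for each subsystem, a multiplier $\Pi_i$ and a type $\iota_i\in\{0,1\}$.

\begin{assumption}\label{ass}
For each $i$, we have $(\Pi_i)_{22}\le0$, and there is $P_i^0\in\RH$ with
\[
\begin{bmatrix}I\\P_i^0(j\omega)\end{bmatrix}^*\Pi_i(\omega)\begin{bmatrix}I\\P_i^0(j\omega)\end{bmatrix}>0,\qquad\omega\in[0,\infty].
\]
Moreover, $P^0=\diag(P_i^0)$ satisfies $(I-GP^0)^{-1}\in\RH$.
\end{assumption}

Call $\bP$ \emph{admissible} if $\bP_i\in\cS_{\iota_i}(\Pi_i)$ for every $i$, and the network is well-posed with $\bP^\lambda=P^0+\lambda(\bP-P^0)$ in place of $\bP$ for every $\lambda\in[0,1]$. This is the usual well-posedness condition of IQC theory. The network is \emph{uniformly stable} if, for some $\gamma$, it is stable with gain at most $\gamma$ for every admissible $\bP$. The least such $\gamma$ is denoted by $\gamma_*$.

Call a subsystem \emph{elementary} if
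\[
\bP_iu=P_i^0u+H_0u+H_2\,\phi(H_1u),
\]
where $H_0,H_1,H_2\in\RH$ are strictly proper and $\phi$ is a memoryless Lipschitz map with $\phi(0)=0$. Since $I-G(\infty)P^0(\infty)$ is invertible, a network of elementary subsystems is an ordinary differential equation with a globally Lipschitz right-hand side. The well-posedness condition therefore holds for it automatically.

A stable filter has a unique periodic response to a periodic input, and so does an elementary system. We call such a continuous periodic input--output pair a \emph{steady state}. A network of elementary subsystems \emph{oscillates} if \eqref{eq:net} holds in steady state with $d=0$ and $(u,y)\ne0$.

Let $G_i$ and $I_i$ be the $i$th block rows of $G$ and of the identity matrix, and put
\begin{equation}\label{eq:Q}
Q_i(\omega)=\begin{bmatrix}G_i(j\omega)\\I_i\end{bmatrix}^*\Pi_i(\omega)\begin{bmatrix}G_i(j\omega)\\I_i\end{bmatrix}.
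\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The network is uniformly stable.
\item[(b)] There are weights $\psi_i\in\cW_{\iota_i}$ such that
\begin{equation}\label{eq:test}
\sum_{i=1}^m\psi_i(\omega)Q_i(\omega)<0,\qquad\omega\in[0,\infty].
\end{equation}
\item[(c)] There is $\epsilon>0$ such that no network with elementary subsystems $\bP_i\in\cS_{\iota_i}(\Pi_i)$ and interconnection $G+E$ oscillates, where $E\in\RH$ is strictly proper and $\|E\|_\infty<\epsilon$.
\end{enumerate}
When they hold, $\gamma_*$ is the infimum of the numbers $\gamma>0$ for which there are $\psi_i\in\cW_{\iota_i}$ with
\begin{equation}\label{eq:gain}
\sum_{i=1}^m\psi_i(\omega)\begin{bmatrix}u_i\\y_i\end{bmatrix}^*\Pi_i(\omega)\begin{bmatrix}u_i\\y_i\end{bmatrix}+|u|^2+|y|^2<\gamma^2|u-G(j\omega)y|^2
\end{equation}
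for all $\omega\in[0,\infty]$ and all complex vectors $(u,y)\neq0$.
\end{theorem}

\begin{remark}
Take $\Pi_i=\diag(r^2I,-I)$ with $r>0$, $\iota_i=1$ and $P^0=0$. The subsystems are then arbitrary time-invariant systems with incremental gain at most $r$. Uniform stability holds if and only if
\[
r\,\inf_{\psi_i\in\cW_1}\ \sup_\omega\big\|\Psi(\omega)^{1/2}G(j\omega)\Psi(\omega)^{-1/2}\big\|<1,\qquad\Psi=\diag(\psi_iI).
\]
This is the counterpart, for such uncertainty, of the scaled small-gain theorems of \citet{Sha94} and \citet{PT95}. When all types are $0$, condition (b) is the classical constant-weight test.
\end{remark}

\begin{remark}
A pure NI multiplier, as in Example~\ref{ex:damper}, vanishes at $\omega=0$ and does not meet Assumption~\ref{ass}. As in the linear theory, it must be blended with information at zero frequency. Corollary~\ref{cor:NI} does this.
\end{remark}

\subsection{Proof of the Main Result}

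Call a summable real sequence $(a_k)$, indexed by nonnegative integers, \emph{$0$-positive} if $\sum_ka_k\ge0$. Call it \emph{$1$-positive} if also $\sum_ka_k(1-\cos k\theta)\ge0$ for all $\theta$. Both properties are preserved when terms are increased.

The first lemma turns infeasibility of the test into finitely many harmonics.

\begin{lemma}\label{lem:harm}
Let $Q_1,\dots,Q_m$ be any Hermitian matrix functions of the same size, continuous on $[0,\infty]$. Suppose that no weights $\psi_i\in\cW_{\iota_i}$ satisfy \eqref{eq:test}. Then for every $\epsilon>0$ there are $\omega_0>0$ and complex vectors $z_1,\dots,z_N$, not all zero, such that for each $i$ the sequence $z_k^*(Q_i(k\omega_0)+\epsilon I)z_k$ is $\iota_i$-positive.
\end{lemma}
\begin{proof}
We prove the statement with $3\epsilon$ in place of $\epsilon$. Let $M\ge1$ bound every $\|Q_i(\omega)\|$, and let $\mathcal I=\{i:\iota_i=1\}$.

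\emph{Step 1: separation.} The functions $\sum_i\psi_iQ_i$ form a convex cone. It is disjoint from the open convex cone of negative definite continuous functions on $[0,\infty]$. By the Hahn--Banach and Riesz theorems, there is a positive semidefinite matrix measure $Z$ on $[0,\infty]$, of total trace $1$, such that the measures $d\nu_i=\tr(Q_i\,dZ)$ satisfy $\sum_i\int\psi_i\,d\nu_i\ge0$ for all weights. The weights can be scaled separately, so each term is nonnegative. In particular, $\nu_i([0,\infty])\ge0$.

For $i\in\mathcal I$, take $c=1$ and let $h$ approach a unit mass at $\tau$. Since $\psi(\infty)=c$, we obtain
\begin{equation}\label{eq:dual}
\int_{[0,\infty)}(1-\cos\omega\tau)\,d\nu_i+b_i\ge0,\qquad b_i:=\nu_i(\{\infty\}),\quad\tau\ge0 .
\end{equation}
The case $\tau=0$ shows that $b_i\ge0$.

\emph{Step 2: high frequencies.} We construct a nonzero finite positive semidefinite measure $Z'$ on $[0,\infty)$, with finite second moment, such that $d\nu_i'=\tr((Q_i+\epsilon I)\,dZ')$ satisfies
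\begin{equation}\label{eq:dual2}
\int d\nu_i'\ge0\quad\text{for all }i,\qquad\int(1-\cos\omega\tau)\,d\nu_i'\ge0\quad\text{for }i\in\mathcal I\text{ and all }\tau .
\end{equation}
We distinguish two cases, according to whether there is a matrix $Y\ge0$ with $\tr Y=1$ and $\tr(Q_i(\infty)Y)\ge0$ for all $i\in\mathcal I$.

Suppose there is none. Then $Z(\{\infty\})=0$, because $b_i\ge0$ for $i\in\mathcal I$. Finite-dimensional separation gives $\lambda_i\ge0$ with $\sum_{\mathcal I}\lambda_iQ_i(\infty)<0$. So $\sum_{\mathcal I}\lambda_iQ_i(\omega)\le-\delta I$ for some $\delta>0$ and all $\omega$ beyond some $\Omega$. Summing \eqref{eq:dual} with these coefficients gives
\[
\delta\int_{(\Omega,\infty)}(1-\cos\omega\tau)\tr dZ\le\tfrac12M\Omega^2\tau^2\sum_{\mathcal I}\lambda_i .
\]
Divide by $\tau^2$ and let $\tau\to0$. By Fatou's lemma, $Z$ has a finite second moment, and we take $Z'=Z$.

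Suppose instead that $Y$ exists. Put $\eta=\epsilon/(4M)$. Choose $\Omega$ so large that $\mu=\tr Z((\Omega,\infty))$ satisfies $(M+\epsilon)\mu\le\epsilon/4$ and $2M\mu<\epsilon\eta/2$. Let $\Lambda>\Omega$ be so large that $Q_i\ge Q_i(\infty)-\frac\epsilon2I$ on $[\Lambda,\infty)$. Let $Z'$ be the restriction of $Z$ to $[0,\Omega]$, plus the mass $Z(\{\infty\})+\eta Y$ spread uniformly over $[\Lambda,2\Lambda]$. Then
\[
\int d\nu_i'\ge\epsilon/2-(M+\epsilon)\mu-M\eta\ge0 .
\]
For $i\in\mathcal I$ and $\tau\ge0$, inequality \eqref{eq:dual} gives
\[
\int(1-\cos\omega\tau)\,d\nu_i'\ge\Big(b_i+\frac{\epsilon\eta}2\Big)s(\Lambda\tau)-\min\Big\{b_i+2M\mu,\ \tfrac12M\Omega^2\tau^2\Big\},
\]
where $s(x)=\int_1^2(1-\cos x\omega)\,d\omega$. Since $s(x)\to1$ as $x\to\infty$, the right-hand side is nonnegative for $\Lambda\tau\ge x_0$, with $x_0$ independent of $\Lambda$. On $[0,x_0]$ we have $s(x)\ge c_1x^2$ for some $c_1>0$. So the right-hand side is also nonnegative for $\Lambda\tau\le x_0$ once $\Lambda$ is large. This proves \eqref{eq:dual2}. In both cases, normalize $Z'$ to total trace $1$.

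\emph{Step 3: a harmonic grid.} Fix $b>0$ such that $\|Q_i(\omega)-Q_i(\omega')\|\le\epsilon$ whenever $|\omega-\omega'|\le b$. For an integer $L\ge2$, put $\omega_0=b/L$ and
\[
t_k(\omega)=\frac1L\Big(1-\frac{|\omega-k\omega_0|}b\Big)_+,\qquad k\in\mathbb Z .
\]
With $\theta_l=\theta+2\pi l$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{k\in\mathbb Z}t_k(\omega)\cos k\theta=\sum_{l\in\mathbb Z}p_l\cos\frac{\omega\theta_l}{\omega_0},\qquad p_l=\Big(\frac{\sin(L\theta_l/2)}{L\theta_l/2}\Big)^2\ge0 .
\end{equation}
Taking $\theta=0$ shows that $\sum_kt_k=1$. Taking $\omega=0$ shows that, for $|\theta|\le\pi$,
\begin{equation}\label{eq:fejer}
1-\sum_lp_l=1-\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^2\ge\frac{\chi(\theta)}{40},\qquad \chi(\theta):=\min\{1,L^2\theta^2\}.
\end{equation}
To check the inequality for $L|\theta|\le\pi$, use $1-\cos k\theta\ge2k^2\theta^2/\pi^2$ and $\sum_kt_k(0)k^2=(L^2-1)/6$. For $L|\theta|\ge\pi$, use $L|\sin(\theta/2)|\ge\sqrt2$.

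Put $Z_0=\int t_0\,dZ'$ and $Z_k=\int(t_k+t_{-k})\,dZ'$ for $k\ge1$, and let $\zeta_k=\tr Z_k$. Then $\zeta_k\le2/L$ and $\sum_k\zeta_k=1$. By \eqref{eq:poisson},
\[
\sum_{k\in\mathbb Z}t_k(\omega)(1-\cos k\theta)=\Big(1-\sum_lp_l\Big)+\sum_lp_l\Big(1-\cos\frac{\omega\theta_l}{\omega_0}\Big).
\]
Integrate this identity against $\nu_i'$ and against $\tr Z'$. Only frequencies within $b$ of $k\omega_0$ contribute to $Z_k$. Hence \eqref{eq:dual2} and \eqref{eq:fejer} show that
\begin{equation}\label{eq:grid}
\tr\big((Q_i(k\omega_0)+2\epsilon I)Z_k\big)\ \text{ is $\iota_i$-positive},\qquad\sum_k\zeta_k(1-\cos k\theta)\ge\frac{\chi(\theta)}{40}.
\end{equation}

\emph{Step 4: finitely many vectors.} Let $N=RL$ for an integer $R\ge1$. Then
\[
\sum_{k>N}(k/L)^2\zeta_k\le\rho_R:=\int_{\omega>(R-1)b}(1+\omega/b)^2\tr dZ' .
\]
The number $\rho_R$ does not depend on $L$ and tends to zero as $R\to\infty$. It follows that $\sum_{k>N}\zeta_k\le\rho_R$ and $\sum_{k>N}\zeta_k(1-\cos k\theta)\le2\rho_R\,\chi(\theta)$.

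For $1\le k\le N$, choose independent random vectors $z_k$ with $|z_k|^2=\zeta_k$ and $\mathbb Ez_kz_k^*=Z_k$. To do so, pick a vector from an orthonormal eigenbasis of $Z_k$ with probability proportional to its eigenvalue, and rescale it. For fixed $i$, put
\[
\xi_k=z_k^*Q_i(k\omega_0)z_k-\tr(Q_i(k\omega_0)Z_k),\qquad g_i(\theta)=\sum_{k=1}^N\xi_k\cos k\theta .
\]
The $\xi_k$ are independent, have mean zero, and satisfy $|\xi_k|\le2M\zeta_k$. Hence $\mathbb E\,g_i(\theta)^4\le3(8M^2/L)^2$. Since $g_i^2$ is a trigonometric polynomial of degree at most $2N$, we have $\|g_i\|_\infty^4\le\frac{4N+1}{2\pi}\int_{-\pi}^\pi g_i^4$. For fixed $R$, it follows that $\mathbb E\sum_i\|g_i\|_\infty^4=O(1/L)$. So we can fix the $z_k$, for each $L$, in such a way that $\max_i\|g_i\|_\infty\to0$ as $L\to\infty$. By Bernstein's inequality, $|g_i(0)-g_i(\theta)|\le2R^2\|g_i\|_\infty\,\chi(\theta)$.

Now put $a_k=z_k^*(Q_i(k\omega_0)+3\epsilon I)z_k$. Combining these estimates with \eqref{eq:grid} gives
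\begin{align*}
\sum_{k=1}^Na_k&\ge\epsilon-(M+3\epsilon)(\rho_R+2/L)-\|g_i\|_\infty,\\
\sum_{k=1}^Na_k(1-\cos k\theta)&\ge\Big(\frac\epsilon{40}-2(M+3\epsilon)\rho_R-2R^2\|g_i\|_\infty\Big)\chi(\theta),\qquad i\in\mathcal I .
\end{align*}
Choose $R$ large and then $L$ large. The first bound becomes positive, so the $z_k$ are not all zero, and the second becomes nonnegative.
\end{proof}

The next task is to realize such harmonics by causal systems. Let $K$ be a finite nonempty set of positive integers, and put $\omega_k=k\omega_0$. We identify a family $(u_k,y_k)_{k\in K}$ of complex vectors with the periodic signal $\Re\sum_{k\in K}(u_k,y_k)e^{j\omega_kt}$.

We use narrowband filters. For $\beta>0$ and $k\in K\cup(-K)$, let $r_k(s)=\beta/(s-j\omega_k+\beta)$. On the imaginary axis, $|r_k|\le1$ and $|1-r_k|\le1$. As $\beta\to0$, the matrix $[r_k(j\omega_l)]$ tends to the identity. Let matrices $A_k$, $k\in K$, be given, and put $A_{-k}=\overline{A_k}$. For small $\beta$ there is a unique function $\cF_\beta[A]=\sum_kr_k\tilde A_k$ that takes the value $A_k$ at each $j\omega_k$, and $\tilde A_k\to A_k$. By uniqueness it is real rational, and it is stable and strictly proper. Uniformly on $[0,\infty]$, as $\beta\to0$,
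\begin{equation}\label{eq:filter}
\cF_\beta[A](j\omega)=\begin{cases}r_k(j\omega)A_k+o(1),&|\omega-\omega_k|\le\omega_0/3,\ k\in K,\\o(1),&\text{otherwise.}\end{cases}
\end{equation}
We also note that $r_k(j\omega)F(\omega)\to0$ uniformly if $F$ is continuous on $[0,\infty]$ and $F(\omega_k)=0$.

\begin{lemma}\label{lem:real}
Let $\Pi$ and $P^0$ satisfy the conditions that Assumption~\ref{ass} places on one subsystem, and let $\iota\in\{0,1\}$. Let $x_k=(u_k,y_k)$, $k\in K$, with every $u_k\ne0$. Suppose that $a_k=x_k^*(\Pi(\omega_k)-\epsilon I)x_k$ is $\iota$-positive for some $\epsilon>0$. Then $(x_k)$ is a steady state of an elementary system in $\cS_\iota(\Pi)$.
\end{lemma}
\begin{proof}
Decrease $\epsilon$ so that $P^0$ satisfies the strict inequality of Assumption~\ref{ass} for $\Pi'=\Pi-\epsilon I$. Put $R=-\Pi_{22}'\ge\epsilon I$, $C=R^{-1}\Pi_{21}'$ and $\Sigma=\Pi_{11}'+C^*RC$. For $x=(u,y)$,
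\begin{equation}\label{eq:square}
x^*\Pi'x=u^*\Sigma u-(y-Cu)^*R\,(y-Cu).
\end{equation}
In particular, $\Sigma>(P^0-C)^*R\,(P^0-C)$ on $[0,\infty]$. A subscript $k$ on these matrices denotes the value at $\omega_k$.

\emph{The linear part.} Let $H_0=\cF_{\beta_0}[(C_k-P_k^0)_k]$ and $X=P^0+H_0-C$. Then $X$ vanishes at every $\omega_k$. By \eqref{eq:filter}, up to a uniform $o(1)$ error as $\beta_0\to0$, $X$ equals $(1-r_k)(P^0-C)$ near $\omega_k$ and $P^0-C$ elsewhere. Since $|1-r_k|\le1$, we can fix $\beta_0$ so that $\Sigma-X^*RX\ge0$ on $[0,\infty]$.

\emph{The nonlinearity.} Put $\alpha_k=|\Sigma_k^{1/2}u_k|>0$ and $\mu_k=|R_k^{1/2}(y_k-C_ku_k)|$, so that $a_k=\alpha_k^2-\mu_k^2$. Define two curves in $\mathbb R^{2|K|}$ by
\[
v(t)=\tfrac1{\sqrt2}\big(\alpha_k\cos\omega_kt,\ \alpha_k\sin\omega_kt\big)_{k\in K},\qquad
w(t)=\tfrac1{\sqrt2}\big(\mu_k\cos\omega_kt,\ \mu_k\sin\omega_kt\big)_{k\in K}.
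\]
They satisfy
\[
|v(t)|^2-|w(t)|^2=\tfrac12\sum_ka_k,\qquad
|v(t)-v(s)|^2-|w(t)-w(s)|^2=\sum_ka_k\big(1-\cos\omega_k(t-s)\big).
\]
If $\iota=1$, the assignment $0\mapsto0$, $v(t)\mapsto w(t)$ is therefore well defined and $1$-Lipschitz. By the theorem of \citet{Kir34}, a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space. Let $\phi$ be such an extension.

If $\iota=0$, write $w(t)=Dv(t)$ with $D$ diagonal. Let $\phi(v)$ be the projection of $Dv$ onto the ball of radius $|v|$ about the origin. This map is Lipschitz, satisfies $|\phi(v)|\le|v|$, and sends $v(t)$ to $w(t)$.

\emph{The filters.} Let $e_k$ be the unit vector with $(1,-j)/\sqrt2$ in the $k$th pair of coordinates. Then $v=\Re\sum\alpha_ke_ke^{j\omega_kt}$ and $w=\Re\sum\mu_ke_ke^{j\omega_kt}$. Put
\[
A_k=e_ku_k^*\Sigma_k/\alpha_k,\qquad B_k=(y_k-C_ku_k)e_k^*/\mu_k,
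\]
with $B_k=0$ if $\mu_k=0$. Then $A_k^*A_k\le\Sigma_k$ and $B_k^*R_kB_k\le I$. Let $H_1=\cF_\beta[A]$, $H_2=\cF_\beta[B]$ and $\bP=P^0+H_0+H_2\phi H_1$. In steady state, $H_1$ maps $(u_k)$ to $v$, $\phi$ maps $v$ to $w$, and $H_2$ maps $w$ to $(y_k-C_ku_k)$. The linear part $P^0+H_0$ contributes $(C_ku_k)$. So $(x_k)$ is a steady state of $\bP$.

\emph{The constraint.} By \eqref{eq:filter} and the observation after it, uniformly on $[0,\infty]$ as $\beta\to0$,
\begin{equation}\label{eq:three}
H_1^*H_1\le\Sigma-X^*RX+o(1)I,\qquad H_2^*RH_2\le(1+o(1))I,\qquad X^*RH_2=o(1).
\end{equation}
Take $u,u'\in\cL_2$, with $u'=0$ if $\iota=0$. Put $\delta u=u-u'$, $\delta w=\phi(H_1u)-\phi(H_1u')$ and $\delta y=\bP u-\bP u'$. Then $\|\delta w\|_2\le\|H_1\delta u\|_2$, and $\|H_1\|_\infty$ stays bounded as $\beta\to0$. Also $\widehat{\delta y}-C\widehat{\delta u}=X\widehat{\delta u}+H_2\widehat{\delta w}$. From \eqref{eq:square} and \eqref{eq:three},
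\[
q_{\Pi'}(\delta u,\delta y)\ge\tfrac12\|H_1\delta u\|_2^2-\tfrac12\|\delta w\|_2^2-o(1)\|\delta u\|_2^2\ge-o(1)\|\delta u\|_2^2 ,
\]
where $o(1)$ does not depend on the signals. Finally, $q_\Pi(\delta u,\delta y)\ge q_{\Pi'}(\delta u,\delta y)+\frac\epsilon2\|\delta u\|_2^2$. Hence $\bP\in\cS_\iota(\Pi)$ for small $\beta$.
\end{proof}

Lemma~\ref{lem:harm} leaves a small deficit, whereas Lemma~\ref{lem:real} needs a small surplus. A small relative change in each harmonic bridges the two.

\begin{lemma}\label{lem:pert}
Under Assumption~\ref{ass}, for every $\eta\in(0,1)$ there is $\epsilon\in(0,\eta]$ with the following property. Let $x_k=(u_k,y_k)\ne0$, $k\in K$, and let $x_{ik}$ be the part of $x_k$ that belongs to subsystem $i$. Suppose that $x_{ik}^*\Pi_i(\omega_k)x_{ik}+\epsilon|x_k|^2$ is $\iota_i$-positive for each $i$. Then some admissible $\bP$ with elementary subsystems has a steady state $(x_k')$ with $|x_k'-x_k|\le\eta|x_k|$ for all $k$.
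\end{lemma}
\begin{proof}
Choose $\delta\in(0,1]$ such that $g^*\Pi_i(\omega)g\ge\delta$ for all $i$, all $\omega$ and all unit vectors $g$ in the graph of $P_i^0(j\omega)$. Let $g_{ik}$ be such a vector at $\omega_k$. Put $\epsilon=\delta\eta^2/(2m)$ and
\[
x_{ik}'=x_{ik}+\sigma_{ik}\,\eta\,m^{-1/2}|x_k|\,g_{ik},\qquad|\sigma_{ik}|=1 .
\]
The cross term in $x_{ik}'^{\,*}\Pi_i(\omega_k)x_{ik}'$ is nonnegative for $\sigma_{ik}$ in a half circle. At most one value of $\sigma_{ik}$ makes the input part of $x_{ik}'$ vanish. Choose $\sigma_{ik}$ in the half circle and different from that value. Since $|x_{ik}'|\le2|x_k|$,
\[
x_{ik}'^{\,*}\big(\Pi_i(\omega_k)-\tfrac\epsilon4I\big)x_{ik}'\ge x_{ik}^*\Pi_i(\omega_k)x_{ik}+\epsilon|x_k|^2 .
\]
Now apply Lemma~\ref{lem:real} to each subsystem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(b) implies (a).} Write $u=G(j\omega)y+d$. By \eqref{eq:test} and compactness of $[0,\infty]$, the sum in \eqref{eq:gain} is at most $-c_1|y|^2+c_2|d|^2$ for some $c_1,c_2>0$. After the weights are multiplied by a large constant, \eqref{eq:gain} holds for some $\gamma$.

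We show that \eqref{eq:gain} implies uniform stability with $\gamma_*\le\gamma$. Let $\bP$ be admissible. The form $q_{\psi_i\Pi_i}(u_i,y_i)$ is concave in $y_i$. It is nonnegative at $y_i=P_i^0u_i$ and, by Lemma~\ref{lem:shift}, at $y_i=\bP_iu_i$. Integrating \eqref{eq:gain} therefore gives
\begin{equation}\label{eq:apriori}
\|(u,\bP^\lambda u)\|_2\le\gamma\|(I-G\bP^\lambda)u\|_2,\qquad u\in\cL_2,\quad\lambda\in[0,1].
\end{equation}
Suppose that $(I-G\bP^\lambda)^{-1}$ maps $\cL_2$ into $\cL_2$, as it does for $\lambda=0$. By causality of this inverse, \eqref{eq:apriori} then holds for all $u\in\cL_{2e}$ with both sides truncated at any $T$. If $|\lambda'-\lambda|\,\gamma\|G\|_\infty\|\bP-P^0\|\le\frac12$, it follows that
\[
\|\bG_Tu\|_2\le2\gamma\|\bG_T(I-G\bP^{\lambda'})u\|_2 .
\]
So the inverse at $\lambda'$ also maps $\cL_2$ into $\cL_2$. Finitely many such steps reach $\lambda=1$, where the truncated form of \eqref{eq:apriori} is the required bound.

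\emph{(a) implies (c).} Let $(u,y)$ be a steady state of an admissible $\bP$ with elementary subsystems. Apply $u$ from time $0$ with all filters at rest. The resulting signals differ from their periodic versions by exponentially decaying terms. Letting $T\to\infty$ in the gain bound gives an inequality between root-mean-square values:
\begin{equation}\label{eq:rms}
\|(u,y)\|_{\rm rms}\le\gamma_*\|u-Gy\|_{\rm rms}.
\end{equation}
If $u=(G+E)y$ and $\gamma_*\|E\|_\infty<1$, this forces $(u,y)=0$.

\emph{(c) implies (b).} Suppose that (b) fails. Take a small $\eta>0$ and the corresponding $\epsilon$ from Lemma~\ref{lem:pert}. Apply Lemma~\ref{lem:harm} to the functions \eqref{eq:Q}, and let $K=\{k:z_k\ne0\}$. The vectors $x_k=(G(j\omega_k)z_k,z_k)$ satisfy the hypothesis of Lemma~\ref{lem:pert}, because $|x_k|\ge|z_k|$. We obtain elementary subsystems with a steady state $(u_k',y_k')$ such that
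\[
|y_k'-z_k|\le c\eta|z_k|,\qquad|u_k'-G(j\omega_k)y_k'|\le c\eta|z_k|,\qquad c=(1+\|G\|_\infty)^2 .
\]
Put $A_k=(u_k'-G(j\omega_k)y_k')\,y_k'^{\,*}/|y_k'|^2$ and $E=\cF_\beta[A]$. By \eqref{eq:filter}, $\|E\|_\infty\le2c\eta/(1-c\eta)$ for small $\beta$. In steady state $u'=(G+E)y'$, so the network with interconnection $G+E$ oscillates. As $\eta$ is arbitrary, (c) fails.

\emph{The gain.} It remains to show that $\gamma\le\gamma_*$ whenever no weights satisfy \eqref{eq:gain}. Consider the following $m+1$ quadratic forms in $x=(u,y)$: the forms $x_i^*\Pi_ix_i$, of types $\iota_i$, and the form $|x|^2-\gamma^2|u-Gy|^2$, of type $0$. The constant weight on the last form can be normalized to $1$, so Lemma~\ref{lem:harm} applies to them. Use it with the $\epsilon$ of Lemma~\ref{lem:pert}, and then use Lemma~\ref{lem:pert}. This gives a nonzero steady state $(x_k')$ with
\[
\gamma^2\sum_k|u_k'-G(j\omega_k)y_k'|^2\le(1+O(\eta))\sum_k|x_k'|^2 ,
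\]
where the implied constant depends only on $\gamma$ and $\|G\|_\infty$. Comparison with \eqref{eq:rms} gives $\gamma^2\le(1+O(\eta))\gamma_*^2$. Let $\eta\to0$.
\end{proof}

\subsection{Useful Corollaries}

For a loop of two systems with strictly concave constraints, the oscillation can be produced without perturbing the interconnection.

\begin{corollary}\label{cor:two}
Under Assumption~\ref{ass}, the loop $\bP_1\,\#\,\bP_2$ is uniformly stable if and only if there are $\psi_i\in\cW_{\iota_i}$ with
\[
\psi_1\Pi_1+\psi_2\,J\Pi_2J<0\quad\text{on }[0,\infty].
\]
Suppose that there are none, and that $(\Pi_i)_{22}<0$ on $[0,\infty]$ for $i=1,2$. Then for every $\epsilon>0$ there are elementary $\bP_i\in\cS_{\iota_i}(\Pi_i+\epsilon I)$ for which $\bP_1\,\#\,\bP_2$ oscillates and is not stable.
\end{corollary}
\begin{proof}
Here $Q_1=J\Pi_1J$ and $Q_2=\Pi_2$, so the first claim is Theorem~\ref{thm:main}. For the second, decrease $\epsilon$ so that $(\Pi_i)_{22}+\epsilon I\le0$. Apply Lemma~\ref{lem:harm} with $\epsilon/3$ and discard the zero vectors. Move each remaining $z_k$ slightly, so that both of its halves are nonzero and the sequences $z_k^*(Q_i(\omega_k)+\frac{2\epsilon}3I)z_k$ are $\iota_i$-positive. Lemma~\ref{lem:real}, applied to $\Pi_i+\epsilon I$, gives systems with steady states $(Jz_k)$ and $(z_k)$. Their loop oscillates. By the argument for \eqref{eq:rms}, it has no finite gain.
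\end{proof}

We now return to NI systems. Let $\vartheta:[0,\infty]\to[0,\pi/2]$ be continuous, with $\vartheta(0)=\vartheta(\infty)=0$, and put
\[
\Pi_{\rm NI}=\begin{bmatrix}\cos\vartheta\,I&j\sin\vartheta\,I\\-j\sin\vartheta\,I&-\cos\vartheta\,I\end{bmatrix}.
\]
This multiplier expresses negative imaginariness where $\vartheta=\pi/2$, and a unit gain bound at zero and infinity. It is a continuous analogue of the three-band multiplier of \citet{ZCK21}. Take $P_1^0=P_2^0=\frac1{2(s+1)}I$. Their loop is stable, and they satisfy the strict inequality of Assumption~\ref{ass} for $\Pi_{\rm NI}-\epsilon I$ whenever $0\le\epsilon<\epsilon_0$, for some $\epsilon_0\in(0,1)$.

\begin{corollary}\label{cor:NI}
Let $w_1,w_2$ be positive and continuous on $[0,\infty]$, and let $0<\epsilon<\epsilon_0$. Put $\Pi_1=w_1(\Pi_{\rm NI}-\epsilon I)$ and $\Pi_2=w_2\Pi_{\rm NI}$. Then $\bP_1\,\#\,\bP_2$ is uniformly stable if and only if there are $\psi_i\in\cW_{\iota_i}$ with
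\[
\Big|1-\frac{\psi_2w_2}{\psi_1w_1}\Big|<\epsilon\quad\text{on }[0,\infty].
\]
In particular, it is uniformly stable for every margin $\epsilon\in(0,\epsilon_0)$ if and only if $w_1/w_2$ is a uniform limit of such ratios $\psi_2/\psi_1$.
\end{corollary}
\begin{proof}
Since $J\Pi_{\rm NI}J=-\Pi_{\rm NI}$, the test in Corollary~\ref{cor:two} reads $(\psi_1w_1-\psi_2w_2)\Pi_{\rm NI}<\epsilon\psi_1w_1I$. The eigenvalues of $\Pi_{\rm NI}$ are $1$ and $-1$.
\end{proof}

For LTI systems, $w_1$ and $w_2$ play no role. For nonlinear systems they select different definitions of the mixed NI property, and Corollary~\ref{cor:NI} states exactly which pairs of definitions support a uniform stability theorem.

The last corollary treats frequency-dependent gain bounds.

\begin{corollary}\label{cor:sg}
Let $W_1,W_2$ be positive and continuous on $[0,\infty]$. Put $\Pi_i=\diag(W_i^2I,-I)$, $\iota_i=1$ and $P_i^0=0$. Then $\bP_1\,\#\,\bP_2$ is uniformly stable if and only if there are $\psi_1,\psi_2\in\cW_1$ with
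\begin{equation}\label{eq:sg}
W_2<\sqrt{\psi_1/\psi_2}<1/W_1\quad\text{on }[0,\infty].
\end{equation}
Suppose also that $W_1$ is nonincreasing and $W_2$ is nondecreasing, and put
\[
\kappa=\sup_{0<\omega\le\omega'<\infty}W_1(\omega)\,W_2(\omega')\,\frac\omega{\omega'} .
\]
If $\kappa<1/2$, the loop is uniformly stable. If $\kappa>5$, it oscillates for some elementary $\bP_i\in\cS_1(\Pi_i)$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:sg} is the test in Corollary~\ref{cor:two}. Suppose that $\kappa<1/2$. The function $f(\omega)=\sup_{r\ge1}W_2(r\omega)/r$ meets the hypotheses of Proposition~\ref{prop:w}(b), and $W_2\le f\le\kappa/W_1$. Use that proposition with $2<c<1/\kappa$ to obtain $\psi_1$, and take $\psi_2=1$.

Conversely, suppose that \eqref{eq:sg} holds. For $\omega\le\omega'$, put $k=\lceil\omega'/\omega\rceil$. Proposition~\ref{prop:w}(c) gives $W_1(\omega)W_2(\omega')<2k+1\le5\omega'/\omega$, so $\kappa\le5$.

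Now let $\kappa>5$. For small $\epsilon>0$, the multiplier $\Pi_i-\epsilon I$ is a positive multiple of one of the same form, with $W_i^2$ replaced by $(W_i^2-\epsilon)/(1+\epsilon)$. The corresponding value of $\kappa$ still exceeds $5$, so the test fails. Apply the second part of Corollary~\ref{cor:two} to these multipliers.
\end{proof}

The LTI small-gain test uses $\sup W_1W_2$, and the constant-weight test uses $\sup W_1\cdot\sup W_2$. The quantity $\kappa$ lies between the two. Its factor $\omega/\omega'$ reflects the amplitude lost when a time-invariant Lipschitz system moves a signal from frequency $\omega$ up to frequency $\omega'$.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Feedback Connection of NI Systems with Different Kernels}

In Corollary~\ref{cor:NI}, take $\iota_1=\iota_2=1$. Let $\vartheta=\pi/2$ on a band $[\Omega,k\Omega]$, where $k\ge2$ is an integer, and let
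\[
\frac{w_1(\omega)}{w_2(\omega)}=\Big(\frac{\omega^2+\Omega^2}{\omega^2+k^2\Omega^2}\Big)^{p/2}.
\]
Well inside the band, the two NI kernels then differ by a factor proportional to $\omega^p$.

If $|p|\le2$, this ratio or its reciprocal lies in $\cW_1$ by Proposition~\ref{prop:w}(a). The loop is uniformly stable for every band and every margin. This includes $p=\pm1$, which is the relation between the counterclockwise kernel $j\omega$ and the constant-modulus kernel $j$.

Now let $|p|>2$. The ratio is monotone and changes by a factor of at least $(k/2)^{|p|}$ between $\Omega$ and $k\Omega$. By Proposition~\ref{prop:w}(c), uniform stability requires
\[
(1-\epsilon)(k/2)^{|p|}\le(1+\epsilon)(2k+1)^2 .
\]
For margins $\epsilon\le1/2$, this fails once $k$ is large. So $|p|\le2$ is the exact condition for arbitrarily wide bands and small margins. If both constraints are ordinary, only $p=0$ works for all margins.

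\subsection{A Lead and a Lag Separated by Nonlinear Systems}

Let $H(s)=(1+s)/(1+s/\Omega)$ with $\Omega>1$. For $g>0$ and $r\in\{1,2\}$, consider
\[
\bP_1=\bm N_1\circ(gH^{-r}),\qquad\bP_2=\bm N_2\circ H^r,
\]
where $\bm N_1,\bm N_2\in\mathcal N_1$ have incremental gain at most $1$. Since $H$ and $H^{-1}$ are stable, these are exactly the classes in Corollary~\ref{cor:sg}, with $W_2=|H(j\omega)|^r$ and $W_1=g/W_2$. If $\bm N_1$ and $\bm N_2$ are LTI, the filters cancel and the loop is stable for all $g<1$. Constant weights certify only $g<\Omega^{-r}$.

For $r=1$, we have $|H|^2\in\cW_1$. Condition \eqref{eq:sg} can be met if and only if $g<1$, so nonlinearity costs nothing.

For $r=2$, a multiple of the same weight gives uniform stability for $g<1/\Omega$. On the other hand, $\kappa\ge W_1(1)W_2(\Omega)/\Omega>g\Omega/4$. So for $g\ge20/\Omega$, some finite-dimensional $\bm N_1$ and $\bm N_2$ make the loop oscillate. The critical values of $g$ are as follows.

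\begin{center}
\begin{tabular}{lccc}
\hline
&Constant-weight test&Nonlinear time-invariant&LTI\\
\hline
$r=1$&$\Omega^{-1}$&$1$&$1$\\
$r=2$&$\Omega^{-2}$&between $\Omega^{-1}$ and $20\,\Omega^{-1}$&$1$\\
\hline
\end{tabular}
\end{center}

For $r=2$, the true margin differs from both classical values by factors that are unbounded as $\Omega\to\infty$.

\section{Conclusions and Future Directions}\label{sec:conc}

Under Assumption~\ref{ass}, we have determined how far frequency-by-frequency reasoning extends to nonlinear time-invariant subsystems that each satisfy one quadratic constraint. Ordinary constraints admit constant weights, and incremental constraints admit even Zames--Falb weights. The resulting test is exact for uniform stability and for the worst-case gain. It also decides which weighted versions of the mixed NI property can be used together.

Two cases remain open. If a subsystem satisfies several constraints, each concave in the output and met by the nominal system, then weighting them separately still gives a sufficient test. Our necessity proof does not cover this case, because Kirszbraun's theorem preserves only one constraint. Multipliers with jumps are also excluded, because Lemma~\ref{lem:harm} spreads spectral mass over neighbouring frequencies.

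\end{document}
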